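\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}_\nu}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{How strong heterogeneous adaptation splits the rhythm\\ of a random neural network near onset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random networks of identical, strongly adapting rate neurons fluctuate around a single frequency. We ask how many rhythms arise when the natural frequencies of the neurons fill a continuum, with a smooth density that has one highest peak. We consider $\tanh$ units with Gaussian couplings and initial conditions. Adaptation is strong and heterogeneous, so that the width $\sigma$ of the peak is large compared with the bandwidth $\Gamma$ of a neuron. The coupling is just above its critical value, $g^2=g_c^2(1+\theta\,\Gamma^2/2\sigma^2)$, with $\theta>0$ fixed. We prove that when the network size, the observation time and $\sigma/\Gamma$ tend to infinity, in this order, the rescaled power spectrum converges to finitely many sharp lines, and that their number is exactly $\lceil\theta\rceil$. In this limit the network gains rhythms one at a time, at equally spaced values of $g^2$. Whenever their number is even, none lies at the frequency that the population amplifies most. For large $\theta$ the lines are distributed according to a triangular law. The proof follows the mean-field dynamics from its initial condition and does not assume a stationary state.
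\end{abstract}

\maketitle

\section{Introduction}

Large random networks of rate neurons leave their quiescent state when the coupling $g$ exceeds a critical value $g_c$. The resulting fluctuations are described by dynamical mean-field theory (DMFT) \cite{SCS}. Muscinelli, Gerstner and Schwalger \cite{MGS} extended this theory to neurons with internal variables. They found that the network sharpens the frequency response of its units, so that strong adaptation produces ``resonant chaos'' near the single-neuron resonance frequency. Beiran and Ostojic \cite{BO} studied the adaptive network independently.

Neurons are not identical, and Ref.~\cite{MGS} also tested whether the rhythm survives variability in the strength of adaptation. For moderate adaptation the simulated spectrum barely changed. Tomita and Teramae \cite{TT} later showed that such variability cannot be replaced by an additional Gaussian noise, as was done in Ref.~\cite{MGS}. They obtained the correct mean-field equations, and expressed $g_c$ through the population average of the squared response. Other forms of heterogeneity are known to move the transition \cite{ASS} or to create a range of time scales \cite{SIM,Zenari}. These works leave open what happens above $g_c$ when the natural frequencies are spread over many single-neuron bandwidths. One might expect a single rhythm at the most common frequency, or a continuous band that widens with $g$.

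Here we show that close to onset a third possibility is realized: the spectrum consists of discrete lines, which can be counted exactly. Let $\Gamma$ be the bandwidth of a neuron and $\sigma$ the width of the peak of the frequency distribution. For $\tanh$ units, in the limit $\sigma/\Gamma\to\infty$ specified in Theorem~\ref{thm:main}, the number of lines is
\begin{equation}\label{eq:count}
n=\lceil\theta\rceil,\qquad \theta=\frac{2\sigma^2}{\Gamma^2}\Bigl(\frac{g^2}{g_c^2}-1\Bigr)>0\ \text{ fixed},
\end{equation}
where $\lceil\theta\rceil$ is the least integer not below $\theta$.

The mechanism is that a rhythm saturates the neurons tuned to it, and so leaves more gain at neighboring frequencies. In laser physics this is called spectral hole burning \cite{Bennett}. The limiting problem that we derive also has the form of an evolutionarily stable distribution of competing species \cite{MacArthur,JR}. That analyticity forces the solutions of such problems to be discrete is known in information theory \cite{Smith} and in ecology \cite{GM}. We borrow this argument, as well as the usual proof of uniqueness \cite{JR}. Our contributions are the derivation of the limiting problem from the network dynamics, and the exact count with its consequences. We are not aware of an earlier version of this count in those fields either.

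Section~\ref{sec:model} defines the network and states the main theorem, and section~\ref{sec:mf} gives the mean-field description. In section~\ref{sec:competition} we reduce the dynamics to two conditions on the spectrum, which we solve in section~\ref{sec:count}. The estimates are proved in the appendices.

\section{Microscopic model}\label{sec:model}

We use the adaptive network of Ref.~\cite{MGS}, with $\phi=\tanh$ and no external input:
\begin{equation}\label{eq:net}
\dot x_i=-x_i-a_i+\sum_{j=1}^N J_{ij}\phi(x_j),\qquad \dot a_i=-\gamma a_i+\gamma\beta_i x_i .
\end{equation}
The couplings $J_{ij}\sim\mathcal N(0,g^2/N)$, the initial values $x_i(0),a_i(0)\sim\mathcal N(0,s_0^2)$ and the adaptation strengths $\beta_i$ are all independent. The constants $\gamma>0$ and $s_0>0$ are fixed. We measure the population average of the one-sided periodogram,
\begin{equation}
S_{N,T}(d\omega)=\frac{g^2}{\pi NT}\sum_{i=1}^N\Bigl|\int_0^T\phi(x_i(t))e^{-i\omega t}dt\Bigr|^2d\omega,\qquad\omega\ge0 .
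\end{equation}

\paragraph*{Single neurons.}
Put $\Gamma=2\kappa=1+\gamma$. We label a neuron by its natural frequency $\nu>0$, given by $\nu^2=\gamma\beta-(1-\gamma)^2/4$. The matrix $\mathrm A_\nu$ of its linear dynamics has eigenvalues $-\kappa\pm i\nu$. Its impulse response for $t\ge0$ and its frequency response are
\begin{equation}\label{eq:chi}
\chi_\nu(t)=e^{-\kappa t}\,\mathrm{Re}(c_\nu e^{i\nu t}),\qquad
\tilde\chi_\nu(\omega)=\frac{\gamma+i\omega}{(\kappa+i(\omega-\nu))(\kappa+i(\omega+\nu))},
\end{equation}
with $c_\nu=1-i(\gamma-\kappa)/\nu$. For large $\nu$, the function $G_\nu=|\tilde\chi_\nu|^2$ has a Lorentzian peak of full width $\Gamma$ at $\omega\approx\nu$.

\paragraph*{Heterogeneous adaptation.}
Let $p$ be a $C^2$ probability density with compact support in $(0,\infty)$. We assume that its maximum is attained only at $1$ and that $p''(1)<0$. We draw $\nu_i/\Lambda$ from $p$, where $\Lambda$ is a large parameter, and write $\E$ for the average over $\nu$. The width of the peak and the associated small parameter are
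\begin{equation}
\sigma=\Lambda\sqrt{p(1)/|p''(1)|},\qquad \eps=\Gamma^2/(2\sigma^2).
\end{equation}
For large $\Lambda$, the mean response $\bar G=\E G_\nu$ has a unique maximum point $\omega_0$ in $[0,\infty)$ (appendix~\ref{app:filter}). Following Ref.~\cite{TT} we define $g_c$ by $g_c^2\bar G(\omega_0)=1$. We parametrize the coupling and the frequency by
\begin{equation}\label{eq:scaling}
g^2=g_c^2(1+\theta\eps),\qquad \omega=\omega_0+\Gamma\xi .
\end{equation}

\begin{theorem}\label{thm:main}
Under the assumptions of this section, fix $\theta>0$ and let $n=\lceil\theta\rceil$. There are $n$ distinct points $\xi_j\in(-\sqrt\theta,\sqrt\theta)$, placed symmetrically about zero, and weights $m_j>0$, such that for every bounded continuous function $h$,
\begin{equation}
\lim_{\Lambda\to\infty}\ \limsup_{T\to\infty}\ \Bigl|\lim_{N\to\infty}\frac1{\eps\Gamma^2}\int h\Bigl(\frac{\omega-\omega_0}{\Gamma}\Bigr)S_{N,T}(d\omega)-\sum_{j=1}^n m_jh(\xi_j)\Bigr|=0 .
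\end{equation}
The limit in $N$ holds in probability and is deterministic. The points and weights depend only on $\theta$.
\end{theorem}

Below, $o(1)$ refers to $\Lambda\to\infty$, and $o_t(1)$ to $t\to\infty$ at fixed $\Lambda$. The constants $c,C>0$ may change from line to line, but do not depend on $\Lambda$ or on time. We always take $\Lambda$ sufficiently large.

\section{Mean-field theory}\label{sec:mf}

\paragraph*{Time-dependent equations.}
Let $(x_\nu,a_\nu)$ be a neuron with natural frequency $\nu$ and initial law $\mathcal N(0,s_0^2\mathrm I)$. Its recurrent input in Eq.~\eqref{eq:net} is replaced by an independent centered Gaussian process $\eta$. Angular brackets denote the average over $\eta$ and the initial state.

\begin{proposition}\label{prop:mf}
As $N\to\infty$, the function $\frac{g^2}N\sum_i\phi(x_i(t))\phi(x_i(s))$ converges in probability, locally uniformly, to a continuous deterministic covariance $C_\eta$ satisfying
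\begin{equation}\label{eq:dmft}
C_\eta(t,s)=\langle\eta(t)\eta(s)\rangle=g^2\,\E\langle\phi(x_\nu(t))\phi(x_\nu(s))\rangle .
\end{equation}
\end{proposition}

These are the equations of Ref.~\cite{TT}. Limits of this type are standard (see, e.g., Ref.~\cite{BAG}), and we give a short proof in appendix~\ref{app:mf}. We use the notation
\begin{equation}
q_\nu(t)=\langle x_\nu(t)^2\rangle,\quad \alpha_\nu(t)=\langle\phi'(x_\nu(t))\rangle,\quad Q(t)=C_\eta(t,t),\quad P(t)=g^2\E q_\nu(t).
\end{equation}
Let $F(q)$ be the mean of $\tanh^2x$ for $x\sim\mathcal N(0,q)$. Then
\begin{equation}\label{eq:basic}
Q=g^2\E F(q_\nu)\le\min(P,g^2),\qquad 0\le1-\alpha_\nu=F(q_\nu)\le q_\nu .
\end{equation}
We have $F(q)=q-2q^2+O(q^3)$, and $F(q)<\min(q,1)$ for $q>0$. Hence, for some $c_0\ge2$,
\begin{equation}\label{eq:F0}
F(q)\le F_0(q):=q-\psi(q),\qquad\psi(q)=\frac{2q^2}{1+c_0q}.
\end{equation}
The function $F_0$ is concave, increasing and $1$-Lipschitz.

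\paragraph*{Long-time spectra.}
By Proposition~\ref{prop:mf}, both the density and the total mass of $S_{N,T}$ converge. Thus $S_{N,T}$ converges in total variation, in probability, to
\[
S_T(d\omega)=\frac1{\pi T}\Bigl\langle\Bigl|\int_0^T\eta(t)e^{-i\omega t}dt\Bigr|^2\Bigr\rangle d\omega ,
\]
whose mass is $T^{-1}\int_0^TQ\,dt$. At fixed $\Lambda$, the variance of $\dot x_\nu$ is bounded. Equation~\eqref{eq:dmft} then gives $\langle(\eta(t+s)-\eta(t))^2\rangle=O(s^2)$, so $\int(1-\cos\omega s)\,dS_T=O(|s|)$ for small $s$, uniformly in $T\ge1$. The family $(S_T)_{T\ge1}$ is therefore tight.

We call any weak limit $S$ along a sequence $T_k\to\infty$ a \emph{long-time spectrum}, and denote time averages along this sequence by a bar. By Plancherel's theorem, $\int_0^Tq_\nu\,dt$ differs from $T\int G_\nu\,dS_T$ only by the contributions of the initial state and of the free decay after time $T$. Both are bounded in $T$, so
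\begin{equation}\label{eq:qbar}
\bar q_\nu=\int G_\nu\,dS .
\end{equation}

\paragraph*{Broad heterogeneity.}
With frequencies parametrized as in Eq.~\eqref{eq:scaling}, define
\begin{equation}\label{eq:VK}
\begin{gathered}
V_\Lambda(\xi)=\frac{1-g^2\bar G(\omega)}\eps,\qquad K_\Lambda(\xi,\xi')=2\Gamma^2g^2\,\E[G_\nu(\omega)G_\nu(\omega')],\\
k_\xi(u)=\frac{\E[\tilde\chi_\nu(\omega)^*\chi_\nu(u)]}{\bar G(\omega)}\,e^{-i\omega u}.
\end{gathered}
\end{equation}
The next two lemmas are proved in appendices~\ref{app:filter} and~\ref{app:amp}.

\begin{lemma}\label{lem:filter}
As $\Lambda\to\infty$:

(a) $\omega_0\sim\Lambda$ and $g^2\sim2\Gamma\Lambda/(\pi p(1))$.

(b) $V_\Lambda(\xi)\to\xi^2-\theta$ locally uniformly, and $V_\Lambda(\xi)\ge c\min(\xi^2,\Lambda^2)-\theta$ for all $\omega\ge0$.

(c) $0\le K_\Lambda\le C$, and $K_\Lambda(\xi,\xi')\to K(\xi-\xi')$ locally uniformly, where $K(\xi)=1/(1+\xi^2)$.

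(d) For fixed $\xi$, $e^{\kappa u}\bigl(k_\xi(u)-\Gamma e^{-\Gamma u}\bigr)\to0$ in $L^2(0,\infty)$.
\end{lemma}

\begin{lemma}\label{lem:amp}
We have $\limsup_{t\to\infty}\int_{t-1/\eps}^tQ\,ds\le C$ and $\limsup_{t\to\infty}P(t)=o(1)$. In particular, every long-time spectrum has mass at most $C\eps$.
\end{lemma}

\section{Competition between frequencies}\label{sec:competition}

For each $\Lambda$ choose any long-time spectrum $S$, and let $M_\Lambda$ be the measure $S/(\eps\Gamma^2)$ expressed in the variable $\xi$. Its mass is bounded by Lemma~\ref{lem:amp}. The central quantity is
\begin{equation}\label{eq:UL}
U_\Lambda(\xi)=V_\Lambda(\xi)+\int K_\Lambda(\xi,\xi')\,M_\Lambda(d\xi')=\frac{1-g^2\E[(1-2\bar q_\nu)G_\nu(\omega)]}{\eps}.
\end{equation}
Since $\alpha_\nu^2\approx1-2q_\nu$, one can read $1-\eps U_\Lambda$ as the power gain at frequency $\omega$ for one passage through the saturated population.

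\paragraph*{Active frequencies must sustain themselves.}
Averaging Eq.~\eqref{eq:basic} over time and applying Jensen's inequality to $F_0$ gives
\[
\int dS\le\int g^2\bar G\,dS-g^2\E\psi(\bar q_\nu).
\]
Because $\bar q_\nu\le C\eps$, we have $\psi(\bar q_\nu)\ge2(1-C\eps)\bar q_\nu^2$. After division by $\eps^2\Gamma^2$, the inequality becomes
\begin{equation}\label{eq:sustain}
\int V_\Lambda\,dM_\Lambda+(1-C\eps)\iint K_\Lambda\,dM_\Lambda\,dM_\Lambda\le0 .
\end{equation}

\paragraph*{No frequency can have excess gain.}
The complementary inequality must hold even at frequencies that carry almost no power.

\begin{lemma}\label{lem:gain}
For every fixed $\xi$, $\liminf_{\Lambda\to\infty}U_\Lambda(\xi)\ge0$.
\end{lemma}

The difficulty is that the gains $\alpha_\nu(t)$ depend on time and could transfer power between frequencies. In appendix~\ref{app:gain} we show that Eq.~\eqref{eq:dmft} forces a family of auxiliary linear systems to have only bounded solutions. If the lemma failed, one of them would have an exponentially growing solution.

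\paragraph*{The limiting problem.}
Call a finite positive measure $M$ on $\mathbb R$ with finite second moment \emph{balanced} if
\begin{equation}\label{eq:balanced}
U(\xi):=\xi^2-\theta+\int\frac{M(d\xi')}{1+(\xi-\xi')^2}\ \ge0\ \text{ on }\mathbb R,\qquad U=0\ \text{ on }\operatorname{supp}M .
\end{equation}

\begin{proposition}\label{prop:limit}
Along any sequence $\Lambda\to\infty$, the measures $M_\Lambda$ have a weakly convergent subsequence, and every weak limit is balanced.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:sustain} and Lemma~\ref{lem:filter}(b) give $\int\min(\xi^2,\Lambda^2)\,dM_\Lambda\le C$, which implies tightness. Let $M$ be a weak limit. Lemmas~\ref{lem:filter} and~\ref{lem:gain} give $U\ge0$. The double integral in Eq.~\eqref{eq:sustain} converges by Lemma~\ref{lem:filter}(c). Since $V_\Lambda+\theta\ge0$, we also have $\liminf\int V_\Lambda\,dM_\Lambda\ge\int(\xi^2-\theta)\,dM$. Thus $M$ has a finite second moment and $\int U\,dM\le0$. The continuous nonnegative function $U$ must then vanish on the support of $M$.
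\end{proof}

\section{Counting the rhythms}\label{sec:count}

\begin{theorem}\label{thm:count}
For each $\theta>0$ there is exactly one balanced measure. It is symmetric and consists of $n=\lceil\theta\rceil$ atoms, $M=\sum_jm_j\delta_{\xi_j}$, with $|\xi_j|<\sqrt\theta$. Moreover,
\begin{equation}\label{eq:product}
U(\xi)=(\xi^2+b)\prod_{j=1}^n\frac{(\xi-\xi_j)^2}{1+(\xi-\xi_j)^2},\qquad b=n-\theta .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Uniqueness and discreteness.} Existence follows from Proposition~\ref{prop:limit}. Let $M_1,M_2$ be balanced and put $D=M_1-M_2$. Then
\[
\iint K(\xi-\xi')\,dD\,dD=\int(U_1-U_2)\,dD=-\int U_1\,dM_2-\int U_2\,dM_1\le0 .
\]
The Fourier transform of $K$ is strictly positive, so $D=0$. Uniqueness implies symmetry. The condition $U(0)\ge0$ shows that $M\ne0$, so all real zeros of $U$ lie in $(-\sqrt\theta,\sqrt\theta)$. As $U$ is real analytic, they are finite in number. Hence $M$ consists of $n\ge1$ atoms.

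\emph{The bound $n\ge\theta$.} The function $U(\xi)\prod_j(1+(\xi-\xi_j)^2)$ is an even monic polynomial of degree $2n+2$. It is nonnegative on $\mathbb R$ and vanishes at each $\xi_j$, so it is divisible by $\prod_j(\xi-\xi_j)^2$. The quotient is $\xi^2+b$ with $b\ge0$, which gives the product in Eq.~\eqref{eq:product}. As $\xi\to\infty$, this expression equals
\[
(\xi^2+b)\bigl(1-n\xi^{-2}+O(\xi^{-3})\bigr)=\xi^2+b-n+O(\xi^{-1}).
\]
Comparison with Eq.~\eqref{eq:balanced} gives $b=n-\theta$.

\emph{The bound $n<\theta+1$.} We must show $b<1$, and we do so by continuing $U$ to $\xi=i$. At this point the nonzero atoms, taken in opposite pairs, contribute to the product the factor
\[
\Pi=\prod_{\xi_j>0}\frac{(1+\xi_j^2)^2}{\xi_j^2(4+\xi_j^2)}>0 .
\]
If $n$ is odd, zero is an atom. Its mass is $\lim_{\xi\to i}(1+\xi^2)U(\xi)=(1-b)\Pi$, so $b<1$.

If $n$ is even, zero is not an atom, and Eq.~\eqref{eq:balanced} with symmetry gives
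\begin{equation}\label{eq:Ui}
(b-1)\Pi=U(i)=-1-\theta+\sum_j\frac{m_j}{4+\xi_j^2}.
\end{equation}
Let $r$ be the smallest positive atom. The equation $U(r)=0$ reads
\[
\sum_jm_jW(\xi_j)=\theta-r^2,\qquad W(\xi)=\frac{K(r-\xi)+K(r+\xi)}2=\frac{1+r^2+\xi^2}{(1+r^2+\xi^2)^2-4r^2\xi^2}.
\]
Clearing denominators shows that $W(\xi)\ge K(\xi)$ if and only if $3\xi^2\ge1+r^2$. If $r^2\ge1/2$, this holds at every atom, and then $U(0)\le-r^2<0$, a contradiction. Therefore $r^2<1/2$, and
\[
W(\xi)\ge\frac1{1+r^2+\xi^2}>\frac1{4+\xi^2}.
\]
The sum in Eq.~\eqref{eq:Ui} is thus less than $\theta$, and again $b<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be the balanced measure. If the theorem failed for some $h$, tightness of $(S_T)$ would provide long-time spectra, along a sequence $\Lambda\to\infty$, for which $\int h\,dM_\Lambda$ stays away from $\int h\,dM$. This contradicts Proposition~\ref{prop:limit} and the uniqueness of $M$.
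\end{proof}

\paragraph*{Positions and powers.}
For $0<\theta\le1$ there is one line, $M=\theta\delta_0$. For $1<\theta\le2$ there are two, and the equations $U(r)=U'(r)=0$ give
\begin{equation}
M=\tfrac12(1+4r^2)^2(\delta_{-r}+\delta_r),\qquad r^2=\frac{\sqrt{32\theta+17}-7}{16}.
\end{equation}
In general, the residues of Eq.~\eqref{eq:product} yield
\begin{equation}\label{eq:masses}
m_j=-\bigl[(\xi_j+i)^2+n-\theta\bigr]\prod_{k\ne j}\frac{(\xi_j-\xi_k+i)^2}{(\xi_j-\xi_k)(\xi_j-\xi_k+2i)} .
\end{equation}
Conversely, suppose that $\lceil\theta\rceil$ distinct, symmetrically placed points make all these numbers real and positive. The partial fraction expansion of Eq.~\eqref{eq:product} then shows that the resulting measure is balanced. This algebraic condition therefore determines the lines.

By symmetry there is a line at $\omega_0$ exactly when $n$ is odd. As $\theta$ increases, the frequency that first became unstable is alternately present and absent.

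\paragraph*{Many rhythms.}
The lines become dense as $\theta$ grows, and the product formula gives their distribution.

\begin{proposition}
As $\theta\to\infty$, the measure $n^{-1}\sum_j\delta_{\xi_j/\sqrt\theta}$ converges weakly to the triangular law $(1-|y|)\,dy$ on $[-1,1]$.
\end{proposition}

\begin{proof}
Since $U(\xi_j)=0$ and $K\ge1/2$ on $[-1,1]$, any interval of length one has mass at most $2\theta$. The total mass is therefore $O(\theta^{3/2})$. For fixed $w>1$, Eq.~\eqref{eq:balanced} then gives $U(\sqrt\theta\,w)/\theta\to w^2-1$. Taking logarithms in Eq.~\eqref{eq:product}, we find that any weak limit $\rho$ satisfies
\[
\int_{-1}^1\frac{\rho(dy)}{(w-y)^2}=-\log(1-w^{-2}).
\]
Expansion in $1/w$ shows that the odd moments of $\rho$ vanish and that the moment of order $2k$ is $1/((k+1)(2k+1))$. These are the moments of the triangular law.
\end{proof}

The mean distance between lines is thus asymptotic to $2\Gamma/\sqrt\theta$. For large $\theta$, the limiting spectrum has structure much finer than the bandwidth of any neuron.

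\section{Discussion}

We have shown that, near onset and in the limit of strong and broadly distributed adaptation, a continuum of natural frequencies produces finitely many network rhythms. Their number, rescaled positions and relative powers depend only on $\theta$. The connectivity contains no groups of neurons, and the frequency distribution needs no second peak.

This qualifies the picture of Ref.~\cite{MGS}, in which the network spectrum is a sharpened copy of the response function. That picture describes the range $\theta\le1$. Beyond it, it matters that each neuron has its own variance and hence its own gain. If all neurons saturated equally, the kernel in Eq.~\eqref{eq:balanced} would be a constant and $U$ could vanish only at $\xi=0$. There is no conflict with the simulations of Ref.~\cite{MGS}, in which the spread of resonance frequencies was smaller than the bandwidth of a neuron.

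\subsection*{Limitations and extensions}

Theorem~\ref{thm:main} gives no rate of convergence, and we have not tested it numerically. The gain varies little between the lines: at $\theta=3/2$, for example, $U(0)\approx0.002$. We therefore expect that a large ratio $\sigma/\Gamma$ is needed to resolve them, and we make no claim about cortical parameter values. The theorem also says nothing about the width of the lines at finite $\Lambda$, or about Lyapunov exponents.

The proof uses the cubic term of $\tanh$, so it does not cover the piecewise-linear gain function simulated in Ref.~\cite{MGS}. The exact count uses the Lorentzian kernel, which arises because all neurons share the same $\gamma$. It remains open how the thresholds move when $\gamma$ varies too, and how many lines can be resolved in a given population as $g$ moves away from $g_c$.

\appendix

\section{The mean-field limit}\label{app:mf}

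We prove Proposition~\ref{prop:mf} by Gaussian conditioning, as in Ref.~\cite{Bolthausen}. Fix $\Lambda$ and $T$, and apply the Euler scheme with step $\Delta$ to Eq.~\eqref{eq:net}. Let $\phi^k\in\mathbb R^N$ be the vector of rates at step $k$. The Gram--Schmidt procedure turns $\phi^0,\phi^1,\dots$ into orthonormal vectors $u^0,u^1,\dots$. If $\phi^k$ gives no new direction, we choose one by a fixed rule.

Each $u^k$ is determined by the initial data, the frequencies and $Ju^0,\dots,Ju^{k-1}$. The vectors $\zeta^k=\sqrt N Ju^k/g$ are therefore independent standard Gaussian vectors, independent of the initial data and frequencies. We have
\[
J\phi^k=\sum_{l\le k}H_{kl}\zeta^l,\qquad H_{kl}=g\,\phi^k\!\cdot u^l/\sqrt N,\qquad |H_{kl}|\le g ,
\]
and $HH^{\mathsf T}$ is the empirical covariance $C^{N,\Delta}_{kl}=g^2\phi^k\!\cdot\phi^l/N$.

The rate $\phi_i^k$ is a bounded continuous function of $H$ and of $(\nu_i,x_i(0),a_i(0),\zeta_i^0,\zeta_i^1,\dots)$. The law of large numbers, uniform over the compact set of possible $H$, shows that $C^{N,\Delta}-\Phi_\Delta(C^{N,\Delta})\to0$ in probability. Here $\Phi_\Delta$ is the Euler version of the right-hand side of Eq.~\eqref{eq:dmft}. This map is continuous, and its entries with indices at most $k$ depend only on entries with indices below $k$. By induction on $k$, $C^{N,\Delta}$ converges to a deterministic fixed point $C^\Delta$.

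With probability tending to one, $\|J\|\le3g$ and the initial state is bounded in the norm $N^{-1/2}\|\cdot\|_2$. The vector field is then Lipschitz uniformly in $N$. The Euler error in the empirical covariance is thus $O(\Delta)$, uniformly in $N$ and on $[0,T]^2$. It follows that the interpolated functions $C^\Delta$ converge uniformly as $\Delta\to0$, and that their limit $C_\eta$ is also the limit for the continuous-time network. The covariance of the discretized $x_\nu$ converges to that of $x_\nu$ by convergence of Riemann sums, which gives Eq.~\eqref{eq:dmft}. \qed

\section{Response of a broadly heterogeneous population}\label{app:filter}

We prove Lemma~\ref{lem:filter}. Let $L_a(s)=a/(\pi(a^2+s^2))$. By Eq.~\eqref{eq:chi},
\[
\frac{\kappa\Lambda}\pi\,\bar G(\Lambda w)=\int L_{\kappa/\Lambda}(s)\,R_\Lambda(w,w-s)\,ds,\qquad R_\Lambda(w,y)=p(y)\,\frac{w^2+\gamma^2/\Lambda^2}{(w+y)^2+\kappa^2/\Lambda^2}.
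\]
On $[0,\infty)\times\mathbb R$, the function $R_\Lambda$ and its derivatives up to order two converge uniformly to bounded, uniformly continuous limits. Since $L_{\kappa/\Lambda}$ is an approximate identity, the left-hand side converges to $p(w)/4$ uniformly on $[0,\infty)$, together with two derivatives.

The maximum point $\omega_0$ is therefore unique for large $\Lambda$, and (a) holds. Taylor's formula at $\omega_0$ gives
\[
1-\bar G(\omega)/\bar G(\omega_0)=\eps\xi^2(1+o(1))
\]
for bounded $\xi$. For all $\omega\ge0$ the same quantity is at least $c\min(\xi^2/\Lambda^2,1)$, because the maximum of $p$ is unique and nondegenerate. This proves (b).

For $\omega\ge0$ we have $G_\nu(\omega)\le C/(1+(\omega-\nu)^2)$, so $K_\Lambda\le Cg^2\bar G\le C$. Put $\nu=\omega_0+\Gamma s$. Then $G_\nu(\omega)\to\pi L_{1/2}(\xi-s)/(2\Gamma^2)$. Moreover, $g^2$ times the density of $s$ is bounded and tends to $2\Gamma^2/\pi$. Dominated convergence, which also applies along convergent sequences of $\xi$ and $\xi'$, gives
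\[
K_\Lambda(\xi,\xi')\to\pi(L_{1/2}*L_{1/2})(\xi-\xi')=\pi L_1(\xi-\xi').
\]
This proves (c).

For (d), put $\nu=\omega+s$ and $f(s)=p(\nu/\Lambda)\tilde\chi_\nu(\omega)^*/(\Lambda\bar G(\omega))$. Then
\[
e^{\kappa u}k_\xi(u)=\frac12\int f(s)c_\nu e^{isu}ds+\frac{e^{-2i\omega u}}2\int f(s)c_\nu^*e^{-isu}ds .
\]
By dominated convergence, $fc_\nu$ and $fc_\nu^*$ both tend to $\Gamma/(\pi(\kappa+is))$ in $L^2(\mathbb R)$. The transform $\int e^{isu}(\kappa+is)^{-1}ds$ equals $2\pi e^{-\kappa u}$ for $u>0$ and vanishes for $u<0$. By Plancherel's theorem, the two terms converge in $L^2(0,\infty)$ to $\Gamma e^{-\kappa u}$ and to zero, respectively. \qed

\section{Size of the fluctuations}\label{app:amp}

We prove Lemma~\ref{lem:amp}. Throughout, we use $q_\nu(t)=\langle(\chi_\nu*\eta)(t)^2\rangle+o_t(1)$, uniformly in $\nu$, where $\eta$ is set to zero at negative times.

\paragraph*{Averaged bound.}
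Fix $t$ and let $w(s)=2\eps e^{-2\eps(t-s)}$ on $[0,t]$, with $w=0$ elsewhere. Define
\[
\mu(d\omega)=\frac1\pi\Bigl\langle\Bigl|\int\sqrt{w(s)}\,\eta(s)e^{-i\omega s}ds\Bigr|^2\Bigr\rangle d\omega\quad(\omega\ge0),\qquad r_\nu=\int G_\nu\,d\mu .
\]
The mass of $\mu$ is $m=\int wQ\,ds$. It suffices to show that $m\le C\eps$ for large $t$.

On $[0,t]$, the function $\sqrt w\,(\chi_\nu*\eta)$ is the convolution of $\sqrt w\,\eta$ with $e^{\eps u}\chi_\nu(u)$. The transform of the latter is obtained from Eq.~\eqref{eq:chi} by subtracting $\eps$ from $\gamma$ and from $\kappa$. Its squared modulus is at most $(1+C\eps)G_\nu$. Hence
\[
\int wq_\nu\,ds\le(1+C\eps)r_\nu+o_t(1).
\]
Since $\int w\le1$ and $F_0(0)=0$, Jensen's inequality applies to $F_0$ with the weight $w$. Using Eqs.~\eqref{eq:basic} and~\eqref{eq:F0}, and $g^2\E r_\nu\le Cm$, we obtain for large $t$
\[
m\le g^2\E F_0(r_\nu)+C\eps m+\eps^2 .
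\]
We may assume $m\ge\eps$. The last inequality then gives
\begin{equation}\label{eq:window}
\eps\int V_\Lambda\,d\mu+g^2\E\psi(r_\nu)\le C\eps m .
\end{equation}

Dropping the second term and using Lemma~\ref{lem:filter}(b), we see that at least half of the mass of $\mu$ lies in $|\xi|\le C$. Thus $r_\nu\ge cm$ whenever $|\nu-\omega_0|\le1$. By Lemma~\ref{lem:filter}(a), these $\nu$ have probability at least $c/g^2$. Returning to Eq.~\eqref{eq:window} and using $V_\Lambda\ge-\theta$, we find $\psi(cm)\le C\eps m$. For small $\eps$ this implies $m\le C\eps$.

\paragraph*{Pointwise bound.}
Let $Y(t)=\Gamma\int_0^te^{-\Gamma u}Q(t-u)\,du$. As a function of $\nu$, the quantity $(\chi_\nu*\eta)(t)$ is the cosine transform of $e^{-\kappa u}\eta(t-u)$, plus $O(1/\Lambda)$ times its sine transform. Each of these transforms multiplies the squared $L^2(0,\infty)$ norm by $\pi/2$. The density of $\nu$ is at most $p(1)/\Lambda$. Lemma~\ref{lem:filter}(a) therefore gives
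\begin{equation}\label{eq:PY}
Q(t)\le P(t)\le(1+\delta)Y(t)+o_t(1),
\end{equation}
where $0\le\delta=o(1)$ does not depend on $t$. Consequently $\dot Y=\Gamma(Q-Y)\le\Gamma\delta Y+o_t(1)$.

Fix $\tau>0$. For $s\in[t-\tau,t]$ we obtain $Y(t)\le e^{\Gamma\delta\tau}Y(s)+o_t(1)$. If $\tau\le1/\eps$, the averaged bound implies $\limsup_t\int_{t-\tau}^tY\,ds\le C$, because $Y$ is an average of translates of the bounded function $Q$. Integrating over $s$ gives
\[
\limsup_{t\to\infty}Y(t)\le Ce^{\Gamma\delta\tau}/\tau .
\]
We let $\Lambda\to\infty$ and then $\tau\to\infty$, and conclude with Eq.~\eqref{eq:PY}. \qed

\section{Absence of excess gain}\label{app:gain}

We prove Lemma~\ref{lem:gain}.

\paragraph*{A family of bounded linear systems.}
Let $e_\nu$ be a continuous complex function of $\nu$ with $\varrho:=\E|e_\nu|^2<1$. Consider the deterministic system for $X_\nu=(X_\nu^1,X_\nu^2)\in\mathbb C^2$,
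\begin{equation}\label{eq:aux}
\dot X_\nu=\mathrm A_\nu X_\nu+y(t)\begin{pmatrix}1\\0\end{pmatrix},\qquad y(t)=g\,\E[e_\nu\alpha_\nu(t)X^1_\nu(t)] .
\end{equation}
This is a linear equation with bounded coefficients in the space of continuous functions on the compact range of $\nu$. It can be solved both forward and backward in time. We claim that $y$ is bounded on $[0,\infty)$ for every solution.

For a function $y$ on $[0,\infty)$, let $\|y\|\in[0,\infty]$ be the least constant such that
\[
\Bigl|\sum_j\lambda_jy(t_j)\Bigr|^2\le\|y\|^2\sum_{j,k}\lambda_j\lambda_k^*\,C_\eta(t_j,t_k)
\]
for all finite families of times $t_j$ and complex numbers $\lambda_j$. This is the reproducing kernel norm of $C_\eta$. Bounds on it pass to pointwise limits, and $|y(t)|\le g\|y\|$. If $\|y\|<\infty$, the Riesz theorem provides $Z$ in the closed complex span of $\eta$ with $y(t)=\langle Z\eta(t)\rangle$ and $\langle|Z|^2\rangle=\|y\|^2$.

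Fix the initial values $X_\nu(0)$. Insert such a function $y$ into the first equation of~\eqref{eq:aux}, and call the output of the second equation $y^+$. Put
\[
Z_\nu=Z+s_0^{-2}\bigl(X^1_\nu(0)x_\nu(0)+X_\nu^2(0)a_\nu(0)\bigr).
\]
The covariances $\langle Z_\nu x_\nu(t)\rangle$ and $\langle Z_\nu a_\nu(t)\rangle$ solve the same initial value problem as $X_\nu^1$ and $X_\nu^2$. Gaussian integration by parts then gives $\langle Z_\nu\phi(x_\nu(t))\rangle=\alpha_\nu(t)X^1_\nu(t)$, so that
\[
y^+(t)=\E\bigl\langle e_\nu Z_\nu\;g\phi(x_\nu(t))\bigr\rangle .
\]
By independence, $\langle|Z_\nu|^2\rangle\le\|y\|^2+I_0$, where $I_0=\sup_\nu|X_\nu(0)|^2/s_0^2$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:dmft} now give
\[
\|y^+\|^2\le\varrho\,(\|y\|^2+I_0).
\]
All iterates starting from $y=0$ thus have squared norm at most $\varrho I_0/(1-\varrho)$. They are the Picard iterates of a Volterra equation with bounded kernel, so they converge pointwise to the solution of Eq.~\eqref{eq:aux}. This proves the claim.

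\paragraph*{Tuning the system to one frequency.}
Fix $\xi$, let $\omega=\omega_0+\Gamma\xi$, and choose
\[
e_\nu=(1-\eps^2)\,\tilde\chi_\nu(\omega)^*\big/\sqrt{\bar G(\omega)},\qquad
\lambda=(1-\eps^2)\sqrt{g^2\bar G(\omega)}=1-\tfrac\eps2V_\Lambda(\xi)+O(\eps^2).
\]
By Lemma~\ref{lem:amp} there is $t_0=t_0(\Lambda)$ with $\sup_{t\ge t_0}P(t)=o(1)$. Take the solution of Eq.~\eqref{eq:aux} with
\[
X_\nu(t_0)=\int_0^\infty e^{\mathrm A_\nu u}\begin{pmatrix}1\\0\end{pmatrix}e^{i\omega(t_0-u)}du .
\]
Put $z(t)=e^{-i\omega t}y(t)$ for $t\ge t_0$, and $z(t)=1$ for $t<t_0$. The function $z$ is bounded, and for $t\ge t_0$
\begin{equation}\label{eq:renewal}
z(t)=\int_0^\infty\bigl(\Gamma e^{-\Gamma u}+\ell(t,u)\bigr)z(t-u)\,du,
\end{equation}
where
\[
\ell(t,u)=g\,\E[e_\nu\alpha_\nu(t)\chi_\nu(u)]e^{-i\omega u}-\Gamma e^{-\Gamma u}.
\]
Since $1-\alpha_\nu\le q_\nu$ and $g|e_\nu|\le Cg^2$, we have
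\[
\ell(t,u)=\lambda k_\xi(u)-\Gamma e^{-\Gamma u}+O\bigl(P(t)e^{-\kappa u}\bigr).
\]
Let $\ell_*(u)=\sup_{t\ge t_0}|\ell(t,u)|$. As $\Gamma/4<\kappa$, Lemma~\ref{lem:filter}(d) and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:delta}
\delta_1:=\int_0^\infty(1+\Gamma u)e^{\Gamma u/4}\ell_*(u)\,du=o(1).
\end{equation}

The integral of $\ell$ is real, and is given exactly by
\[
d(t):=\int_0^\infty\ell(t,u)\,du=\lambda-1-\lambda\,\frac{\E[(1-\alpha_\nu(t))G_\nu(\omega)]}{\bar G(\omega)} .
\]
We average over $[t_0,T_k]$, passing to a subsequence so that the averages of $d$ and $|d|$ exist. Equations~\eqref{eq:basic}, \eqref{eq:qbar} and~\eqref{eq:UL}, together with $\bar q_\nu\le C\eps$, give
\begin{equation}\label{eq:dbar}
\overline{|d|}=O(\eps),\qquad \bar d\ge-\tfrac\eps2U_\Lambda(\xi)-O(\eps^2).
\end{equation}

\paragraph*{Growth rate.}
Let $B(t)=\Gamma\int_0^\infty e^{-\Gamma u}z(t-u)\,du$ and $v=z/B-1$. Then $B=1$ and $v=0$ before $t_0$, and $\dot B=\Gamma vB$. As long as $B\ne0$, Eq.~\eqref{eq:renewal} reads
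\begin{equation}\label{eq:v}
v(t)=\int_0^\infty\ell(t,u)\,\bigl(1+v(t-u)\bigr)\exp\Bigl(-\Gamma\int_{t-u}^tv\,ds\Bigr)du .
\end{equation}
If $|v|\le1/4$ before time $t$, then $B(t)\ne0$ and $|v(t)|\le5\delta_1/4<1/4$. Since $v$ is continuous for $t\ge t_0$, the bound $|v|\le1/4$ persists for all times.

Subtracting $d(t)$ from Eq.~\eqref{eq:v} therefore gives
\[
|v(t)-d(t)|\le\int_0^\infty\ell_*(u)e^{\Gamma u/4}\Bigl(|v(t-u)|+\Gamma\int_{t-u}^t|v|\,ds\Bigr)du .
\]
Integrating over $[t_0,T]$ and using Eq.~\eqref{eq:delta}, we obtain $\int|v-d|\le\delta_1\int|v|$, and hence $\int|v-d|\le2\delta_1\int|d|$. It follows that
\[
\frac1\Gamma\log|B(T)|=\mathrm{Re}\int_{t_0}^Tv\,dt\ \ge\ \int_{t_0}^T\bigl(d(t)-2\delta_1|d(t)|\bigr)\,dt .
\]
The function $B$ is bounded, so $\bar d\le2\delta_1\overline{|d|}=o(\eps)$. By Eq.~\eqref{eq:dbar}, $U_\Lambda(\xi)\ge-o(1)$. \qed

\end{document}
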